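# What Is an Advisor Worth? The Sample Exponent of Multi-Agent Learning with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Advisors are used in multi-agent reinforcement learning to save samples. In general-sum stochastic games, the number of samples needed is exponential in the number $n$ of agents, so the first thing to know about an advisor is how it changes the exponent. We determine this. An advisor may come with a bound on how much its recommendations lose, and with a claim that some Nash equilibrium lies in a given set. We prove that learning an $\epsilon$-equilibrium from a simulator then takes $\exp(\min\{C,K\}+o(n))$ samples, where $C$ is a capacity determined by the loss bound and $K$ is the Shannon capacity of the set. The set is arbitrary, and agents may have different advisors. The lower bound uses a separation condition, which deterministic advisors satisfy for every $\epsilon<1/2$. One learner attains the bound without being told either guarantee, and it attains the term $C$ without consulting the advisor at all. We also show that a high value in self-play need not lower the exponent, and that testing the claim about the equilibrium has exponent exactly $K$.

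## 1. Introduction

Multi-agent reinforcement learning (MARL) needs large amounts of data, and many applications already have a heuristic controller that works reasonably well. Subramanian, Taylor, Larson, and Crowley (2022) treat such a controller as an *advisor* and give two algorithms. In ADMIRAL-DM, each agent follows its advisor with some probability while it learns. In ADMIRAL-AE, the agents first learn the value of following the advisor, and the outcome is used to set that probability. The tables kept by both algorithms are exponential in the number of agents, which the authors list as a limitation.

Without advice, an exponential number of samples is unavoidable (Rubinstein, 2016). With a perfect advisor, no samples are needed. We ask what happens in between. Which property of an imperfect advisor determines the exponent, and does it pay to evaluate the advisor first?

### 1.1 Motivational Examples

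In both examples each agent has two actions and the goal is a $0.1$-equilibrium. The figures omit factors $e^{o(n)}$ and are derived in Section 3.2. Without advice, the cost is $1.445^n$ samples.

**Motivational Example 1:** Each of $n$ generators decides whether to run. A planning model prescribes the equilibrium decision correctly for most of them, but nobody knows for which. If it is right for 95% of the generators, the cost falls to $1.220^n$. If it is right for 87%, the cost is still $1.445^n$.

**Motivational Example 2:** Each of $n$ carriers chooses one of two routes. A routing rule loses at most $0.25$ per step, whatever the other carriers do. The cost is now $1.161^n$. However, a learner that has never seen the rule can do equally well. The saving comes from the existence of a good rule.

### 1.2 Related Work

*Learning with advice.* The theory in Subramanian et al. (2022), and in its extension to several advisors (Subramanian et al., 2023), concerns convergence in the limit. We use their setting but none of their convergence results. Hines and Larson (2008) give a statistical test of a mediator's advice. Quantitative benefits of advice are known for single-agent $Q$-learning (Golowich & Moitra, 2022) and for play against one no-regret learner (Handina et al., 2026). Offline MARL has upper bounds in terms of how well the data cover an equilibrium and its unilateral deviations (Cui & Du, 2022).

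*Query complexity.* The closest lower bounds concern games without advice. Following Babichenko (2016) and Chen, Cheng, and Tang (2017), Rubinstein (2016) proved that $2^{\Omega(n)}$ queries are needed for some small constant $\epsilon$. This is the bound used for Markov games (Song, Mei, & Bai, 2022). For two agents, Göös and Rubinstein (2018) obtain a near-optimal bound, and Ben Daniel (2026) finds sharp exponents for guessing an equilibrium obliviously. Daskalakis et al. (2024) show that diffuse equilibria can be found with fewer queries. Computational hardness at large $\epsilon$ is studied by Deligkas et al. (2023) and Deng et al. (2026). None of these works determines the exponent in $n$ as a function of the advice.

*Techniques.* Our upper bound uses the principle that importance sampling needs a number of samples exponential in a KL divergence (Chatterjee & Diaconis, 2018). It also uses a variance bound in the style of Polyanskiy and Verdú (2014), and the fact that few agents can be pivotal (Al-Najjar & Smorodinsky, 2000). Responses kept close to a reference policy in KL divergence appear in Jacob et al. (2022).

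Our lower bound follows the hidden-path method of Hirsch, Papadimitriou, and Vavasis (1989). Codes were used for this purpose by Rubinstein (2016), and paths whose labels change slowly by Göös and Rubinstein (2018). Our exchange argument is in the spirit of Aaronson (2006). The quantity $C$ has the form of the list-decoding capacity of an arbitrarily varying channel (Ahlswede, 1993).

### 1.3 Our Approach

We describe an advisor by what is known about it. A *loss guarantee* $\mathbf U$ limits what its recommendations can lose. A *proximity guarantee* $\mathcal P$ says where an equilibrium is. Each has a capacity, and the sample complexity $N$ satisfies
$$\log(1+N)=\min\{C(\mathbf U),K(\mathcal P)\}+o(n).$$
The two guarantees therefore never add. A proximity guarantee saves nothing until $K$ drops below $C$, and from then on the loss guarantee saves nothing.

Our contributions are: 1) a learner that attains this bound on every game without knowing either guarantee (Theorem 1), 2) the matching lower bound, for an arbitrary proximity guarantee (Theorem 2), and 3) two results showing the limits of evaluating an advisor before learning (Theorem 3).

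## 2. Background

**Definition 1.** A *stochastic game* $\Gamma$ has a finite state set $\mathcal S$ and $n$ agents, each with action set $A=\{0,\dots,m-1\}$, where $m\ge2$. It has rewards $r^j(s,\boldsymbol a)\in[0,1]$, transition probabilities $P(s'\mid s,\boldsymbol a)$, and a discount factor $\beta\in[0,1)$. A *profile* $\pi$ gives each agent $j$ a strategy $\pi^j(s)\in\Delta(A)$ at each state, and $\pi(s)$ denotes the product of these strategies. The normalized value is
$$v^j(s,\pi)=(1-\beta)\,\mathbb E\Big[\sum_{t\ge0}\beta^t r^j_t\;\Big|\;s_0=s,\pi\Big].$$

**Definition 2.** The *regret* of $\pi$ is the largest increase in value that one agent can obtain by deviating, from any initial state. An *$\epsilon$-equilibrium* is a profile with regret at most $\epsilon$. A *Nash equilibrium* has regret zero, and one always exists (Fink, 1964).

A *learner* is a randomized adaptive algorithm with unlimited computation. To take a *sample*, it chooses $(s,\boldsymbol a)$ and observes all the rewards and a next state drawn from $P$.

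The vectors $r^j(s,\cdot,\boldsymbol a^{-j})\in[0,1]^A$ are the *reward vectors* of agent $j$. We write $r^j(s,\cdot,\pi^{-j})$ and $P(s'\mid s,b,\pi^{-j})$ for averages over the other agents' actions. Distances between vectors are in the maximum norm. For $u\in\mathbb R^A$ and $p\in\Delta(A)$, put
$$\ell(u,p)=\max_b u(b)-\langle p,u\rangle,\qquad B(u)=\{p\in\Delta(A):\ell(u,p)\le\epsilon\}.$$
We identify an action with its point mass. The loss $\ell$ is affine in $p$, is 2-Lipschitz in $u$, and is unchanged when a constant is added to $u$.

Logarithms are natural, $D$ is the KL divergence, and $h$ is the binary entropy. We fix $|\mathcal S|$, $m$, $\beta$ and $\epsilon\in(0,1)$, and let $n\to\infty$. All error terms are uniform over games, profiles and proximity guarantees.

## 3. Advisor Guarantees

**Definition 3.** A *loss guarantee* is a tuple $\mathbf U=(U^1,\dots,U^n)$ of nonempty closed convex subsets of $[0,1]^A$. A game satisfies it if every reward vector of each agent $j$ lies in $U^j$. Its capacity is $C(\mathbf U)=\sum_jC(U^j)$, where
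$$C(U)=\min_{q\in\Delta(A)}\ \sup_{u\in U}\ \min_{p\in B(u)}D(p\|q).$$

A recommendation $\sigma\in\Delta(A)$ that loses at most $\delta\in(0,1]$ in immediate reward gives the set $U_{\sigma,\delta}=\{u\in[0,1]^A:\ell(u,\sigma)\le\delta\}$. For a deterministic advisor, we relabel the actions at each state so that it recommends $0$, and write $U_\delta$.

**Definition 4.** A *proximity guarantee* is a nonempty closed set $\mathcal P$ of profiles. A game satisfies it if it has a Nash equilibrium in $\mathcal P$. Its capacity is
$$K(\mathcal P)=\max_{s\in\mathcal S}\ \min_{q\in\Delta(A^n)}\ \sup_{\pi\in\mathcal P}D(\pi(s)\|q).$$

At each state, this is the Shannon capacity of the channel that takes a profile in $\mathcal P$ to a joint action drawn from it. Either guarantee can be made vacuous, by taking $U^j=[0,1]^A$ or by letting $\mathcal P$ contain all profiles.

Let $N(\mathbf U,\mathcal P)$ be the least sample budget with which a learner that knows both guarantees outputs an $\epsilon$-equilibrium, with probability at least $2/3$, in every game satisfying them. The lower bound needs one assumption.

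**Assumption 1.** Each $U^j$ belongs to a finite family that does not depend on $n$. Each member $U$ of the family contains a neighbourhood of the constant vector $\frac12\mathbf 1$. Moreover, either $C(U)=0$, or there are $u^+,u^-\in U$ with $B(u^+)\cap B(u^-)=\emptyset$.

Every $U_\delta$ qualifies when $\epsilon<1/2$. To see this, write $e_b$ for the indicator vector of action $b$.

- If $\delta\le\epsilon$, then action $0$ lies in every $B(u)$, so $C(U_\delta)=0$.
- If $\delta>\epsilon$ and $m\ge3$, take $e_1+(1-\delta)e_0$ and $e_2+(1-\delta)e_0$. The two losses of any action sum to at least $\min\{2\delta,1\}>2\epsilon$.
- If $\delta>\epsilon$ and $m=2$, identify $p$ with $p(1)$. Every $B(u)$ contains $[0,\epsilon]$ or $[1-\epsilon/\delta,1]$, and both intervals occur as sets $B(u)$. They are either disjoint or share a point, and in the latter case $C(U_\delta)=0$.

Every $U_{\sigma,\delta}$ qualifies when $\epsilon<\delta/2$, by taking $\delta e_0$ and $\delta e_1$.

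### 3.1 Decision-Making Without Guarantees

Our learner receives only a recommendation $\sigma(s)\in\Delta(A^n)$ for each state, which may be arbitrarily bad. Given distributions $q(s)\in\Delta(A^n)$ and a radius $K\ge0$, let
$$X(q,K)=\{\pi:D(\pi(s)\|q(s))\le K\text{ for all }s\}.$$
The subroutine $\mathrm{Estimate}(q,K)$ of Lemma 1 estimates the regret and the vectors $r^j(s,\cdot,\pi^{-j})$ for all $\pi\in X(q,K)$ at once.

Fix $\tau\in(0,1)$. Put $\zeta=\tau\epsilon/32$ and $\tau_0=\tau\epsilon(1-\beta)/(2m)$, and let $\Delta_0$ be the set of strategies giving every action probability at least $\tau_0$. A pair $(q,c)\in\Delta_0\times[0,\infty)$ *covers* a set $W\subseteq[0,1]^A$ if every $u\in W$ has some $p\in\Delta_0$ with
$$\ell(u,p)\le\epsilon-14\zeta,\qquad D(p\|q)\le c.$$
The constant $K_0$ below comes from Lemma 3.

**Algorithm 1.** Run two threads, alternating their samples, until one returns.

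*Advised thread.* For $K=0,1,2,\dots$, call $\mathrm{Estimate}(\sigma,K)$. Return a profile as soon as its estimated regret is at most $\epsilon/2$.

*Unadvised thread.* Start with $W^j=\emptyset$ for all $j$, and repeat:

1. For each $j$, choose a cover $(q^j,c^j)$ of $W^j$ with the least $c^j$.
2. Call $\mathrm{Estimate}(\bigotimes_jq^j,\ K_0+\sum_jc^j)$.
3. If some profile has estimated regret at most $\epsilon-4\zeta$, return it.
4. Otherwise, find an estimate of some $r^j(s,\cdot,\pi^{-j})$ that is farther than $\zeta$ from every point of $W^j$, and add it to $W^j$.

### 3.2 Illustrative Examples

Let $\epsilon<1/2$ and $H(x)=h(x)+x\log(m-1)$. For $U=[0,1]^A$, symmetry and convexity show that the uniform $q$ is optimal. The worst vectors are the $e_b$, so $C([0,1]^A)=\log m-H(\epsilon)$.

Suppose that, in some equilibrium, all but $\phi n$ agents play their recommended action at each state, where $\phi\le1-1/m$. The capacity of this guarantee is the logarithm of the size of a Hamming ball, which is $nH(\phi)+o(n)$. The uniform distribution on the ball gives the upper bound, and the pure profiles give the lower bound. By Theorem 2, this advisor lowers the exponent if and only if
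$$H(\phi)+H(\epsilon)<\log m.$$
For $m=2$ and $\epsilon=0.1$, the threshold is $\phi\approx0.121$.

Next let $m=2$ and $\epsilon+\epsilon/\delta\le1$. The two intervals found above show that $C(U_\delta)$ is the capacity of the binary channel with error probabilities $\epsilon$ and $\epsilon/\delta$.

This channel is an instance of the action rule of ADMIRAL-DM. That rule follows the advisor with probability $\lambda$, acts uniformly with probability $\eta$, and is greedy otherwise. It loses at most $\epsilon$ throughout $U_\delta$ exactly when $\eta/2\le\epsilon$ and $\lambda+\eta/2\le\epsilon/\delta$. It realizes the optimal channel when both constraints are tight:
$$\eta=2\epsilon,\qquad\lambda=\epsilon\,\frac{1-\delta}{\delta}.$$
For $\epsilon=0.1$ we obtain the following values.

| Loss $\delta$ | $1$ | $1/2$ | $1/4$ | $1/9$ |
|---|---|---|---|---|
| Cost per agent, $e^{C(U_\delta)}$ | 1.445 | 1.317 | 1.161 | 1 |
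| Listening probability $\lambda$ | 0 | 0.1 | 0.3 | 0.8 |

## 4. Theoretical Results

We prove three theorems. Lemmas are stated where they are needed and proved in Appendix A.

For a game $\Gamma$, let $U^j_\Gamma$ be the convex hull of agent $j$'s reward vectors, and put
$$C(\Gamma)=\sum_jC(U^j_\Gamma),\qquad K(\Gamma,\sigma)=\min_{\pi\text{ Nash}}\ \max_sD(\pi(s)\|\sigma(s)).$$

**Theorem 1.** *Let $\tau\to0$ sufficiently slowly with $n$. For every $\Gamma$ and $\sigma$, with probability $1-o(1)$, Algorithm 1 returns an $\epsilon$-equilibrium after at most*
$$\exp\big(\min\{C(\Gamma),K(\Gamma,\sigma)\}+o(n)\big)$$
*samples.*

Intuitively, $e^K$ samples reveal everything about the profiles within divergence $K$ of the sampling distribution. The unadvised thread uses each agent's permitted loss $\epsilon$ to stay close to that distribution.

*Proof.* We begin with the subroutine.

**Lemma 1.** *There is a procedure $\mathrm{Estimate}(q,K)$ that takes $|\mathcal S|\lceil n^2e^{K+n^{2/3}}\rceil$ samples and has the following property for large $n$. With probability at least $1-e^{-n}$, it estimates the regret of $\pi$ and all vectors $r^j(s,\cdot,\pi^{-j})$ to within $o(1)$, simultaneously for all $\pi\in X(q,K)$. The estimated vectors lie in $[0,1]^A$.*

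The next two lemmas bound the radius used in step 2 and show that step 4 can always be carried out.

**Lemma 2.** *If every point of $W$ is within $\zeta$ of $U$, then $W$ has a cover $(q,c)$ with $c\le C(U)+\tau\log m$.*

**Lemma 3.** *For each $\tau$ there is a constant $K_0$, independent of $n$, with the following property. Let $(q^j,c^j)$ cover $W^j$, and let $X=X(\bigotimes_jq^j,\ K_0+\sum_jc^j)$. If $r^j(s,\cdot,\pi^{-j})$ is within $2\zeta$ of $W^j$ for all $\pi\in X$, $j$ and $s$, then $X$ contains an $(\epsilon-8\zeta)$-equilibrium.*

Fix $\tau$, take $n$ large, and suppose that all estimates have error at most $\zeta$. Any returned profile is then an $\epsilon$-equilibrium. The advised thread returns by the round $K=\lceil K(\Gamma,\sigma)\rceil$.

If the unadvised thread finds no vector in step 4, then the hypothesis of Lemma 3 holds, and the thread would have returned in step 3. Each unsuccessful round therefore adds a point to some $W^j$. The points of $W^j$ are $\zeta$-separated in $[0,1]^A$, so there are $O(n)$ rounds. Every added point is within $\zeta$ of $U^j_\Gamma$. By Lemma 2, each round takes at most $\exp(C(\Gamma)+\tau n\log m+o(n))$ samples.

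Since $C(\Gamma)\le n\log m$, the two threads make $O(n)$ calls in total, and the failure probability is $O(ne^{-n})$. These bounds are uniform in $\Gamma$ and $\sigma$, so we may let $\tau\to0$ slowly. ∎

We now show that no learner does better, even when it knows the guarantees.

**Theorem 2.** *Under Assumption 1, for every proximity guarantee $\mathcal P$,*
$$\log\big(1+N(\mathbf U,\mathcal P)\big)=\min\{C(\mathbf U),K(\mathcal P)\}+o(n).$$

The lower bound has two parts. We first build games satisfying $\mathbf U$ in which every approximate equilibrium displays the end of a hidden tape. We then hide an exact equilibrium from $\mathcal P$ inside such a game.

*Proof.* For the upper bound, let $\sigma(s)$ be a minimizer in Definition 4. Every game satisfying the guarantees has $C(\Gamma)\le C(\mathbf U)$ and $K(\Gamma,\sigma)\le K(\mathcal P)$, so Theorem 1 applies.

For the lower bound, Steps 1–4 prove the following claim. Note that in a one-state game, an agent's regret is its loss against its expected reward vector.

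**Claim.** *Suppose that a learner with budget $N$ outputs an $(\epsilon+1/n)$-equilibrium with probability at least $0.6$ in every one-state game satisfying $\mathbf U$. Then $\log(1+N)\ge C(\mathbf U)-o(n)$.*

Fix $k\ge10$ divisible by 5, and let $\gamma=k^{-2}$. It suffices to prove, for large $n$, the bound $C(\mathbf U)-(10+6\log m)n/k$. We may therefore assume that $C(\mathbf U)\ge10n/k$. Implied constants may now depend on $k$.

**Step 1: Tapes.** For an integer $M$ chosen in Step 2, let $V\subset\mathbb Z_M^k$ consist of the words whose coordinates sum to zero over each class of positions modulo 5. Positions are numbered $0,\dots,k-1$, and $|V|=M^{k-5}$. Any $k-5$ cyclically consecutive coordinates determine a word. For a uniform word, they are independent and uniform.

Let $\rho$ be a permutation of $V$ and let $\mathsf t=\rho^{-1}(0)$. Write each word in $k$ cells, and join the end of each word $\mathsf v\ne\mathsf t$ to the beginning of $\rho(\mathsf v)$. This gives one finite tape, running from the word $0$ to $\mathsf t$, and possibly some circular tapes. Put a *marker* cell in front of the finite tape.

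The *phase* of a string on a tape is the position of its first cell within a word. A string starting at the marker has phase $*$. Call $\rho$ *admissible* if no string of $k-4$ symbols occurs twice with the same phase.

A *probe* names a phase in $\mathbb Z_k$ and a string of $k-4$ symbols. The answer says whether the string occurs with that phase. If it does, the answer also shows the two cells on each side of it, as far as they exist.

**Lemma 4.** *For every randomized algorithm making at most $T$ probes, there is an admissible $\rho$ on which it outputs $\mathsf t$ with probability at most $\frac12+\frac kM+\frac{2T+1}{|V|}$.*

A *segment* is a run of $k-3$ consecutive cells. Its *predecessor* and *successor* are its shifts by one cell. Only the *initial* segment, which has phase $*$, lacks a predecessor. Only the *final* segment of the finite tape lacks a successor, and its content determines $\mathsf t$.

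**Step 2: Storing symbols in groups of agents.** Say that two agents have the same type if they have the same set $U^j$. Form $k$ disjoint *blocks*, each containing a fraction $1/(k+1)$ of the agents of every type, rounded down. Every block $J$ has the same capacity
$$C_J=\sum_{j\in J}C(U^j)=C(\mathbf U)/(k+1)-O(1)\ge4\gamma n.$$
Put $M=\lfloor e^{C_J-3\gamma n}\rfloor$ and $L=\lceil(\log m)/\gamma\rceil$. Call a function of the joint action *stable* if changing one action changes it by $O(1/n)$.

**Lemma 5.** *For each block $J$ and each symbol $c\in\{0,\dots,M-1\}$, there are vectors $u_c^j\in U^j$, for $j\in J$, and a weight $w_c:A^J\to[0,1]$, such that:*

1. *The weights are stable, uniformly in $c$. At every joint action, at most $L$ of them are positive.*
2. *If the agents $j\in J$ play independently with $\ell(u_c^j,\pi^j)\le\epsilon+o(1)$, then $w_c=1$ with probability $1-o(1)$.*

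Since $C(\mathbf U)\ge10n/k$, some type $U$ with $C(U)>0$ has $\Omega(n)$ agents outside the blocks. Split them into $k+2$ groups of size $\Omega(n)$, called *dials*. Take $u^\pm\in U$ from Assumption 1. By strict separation, there is $\varphi:A\to\mathbb R$ with $\langle p,\varphi\rangle\ge2$ on $B(u^+)$ and $\langle p,\varphi\rangle\le-2$ on $B(u^-)$.

The *reading* of a dial is the average of $\varphi(a^j)$ over its agents, clipped to $[-1,1]$ and rescaled to a specified interval. It is stable. To *push* the dial up or down is to give all its agents the vector $u^+$ or $u^-$. Compactness and Hoeffding's inequality give the following property.

> (P) If all agents of a dial have loss at most $\epsilon+o(1)$ against $u^+$, then its reading equals the top of its interval with probability $1-o(1)$. The same holds for $u^-$ and the bottom of the interval.

A block alone narrows its symbol down to a list, so we use a dial to select from the list. A *register* consists of a block and a dial with reading $y\in[0,L]$. Put $\bar w_c=\sum_{c'<c}w_{c'}$, and define the *strength* of $c$ as
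$$x_c=2\max\big\{0,\ \min\{y-\bar w_c,\ \bar w_c+w_c-y\}\big\}\in[0,1].$$
The intervals $(\bar w_c,\bar w_c+w_c)$ are disjoint, so at most one symbol has positive strength. We say that the register *displays* that symbol. Changing one action changes at most $2L$ weights, so $\bar w_c$ and $x_c$ are stable, uniformly in $c$.

To *write* $c$ is to give each agent $j$ of the block the vector $u_c^j$, and to push the dial up if $y<\bar w_c+\frac12$ and down otherwise.

Number the registers by $\mathbb Z_k$. A cell in position $i$ of a word belongs to register $i$, and the marker belongs to no register. The two remaining dials have readings in $[-50,50]$. They are the real and imaginary parts of a *pointer* $z\in\mathbb C$.

**Step 3: The game.** Fix an admissible $\rho$, and let $\omega^0=1,\omega^1,\dots,\omega^{k-1}$ be the $k$-th roots of unity in cyclic order. To phase $i\in\mathbb Z_k$ assign the straight *arc* from $\omega^i$ to $\omega^{i+1}$. To phase $*$ assign the arc from $0$ to $1$. Write $\alpha_e$ and $\alpha'_e$ for the start and end of the arc of phase $e$. Choose $d>0$ so that disjoint arcs are more than $4d$ apart and the origin is more than $4d$ from every side of the polygon.

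The following quantities are functions of the joint action. The *height* of a segment is the least strength of its symbols in their registers. A segment is *visible* if its height is positive. By admissibility, at most one segment of each phase is visible.

Let $g_e$ be the largest height of a segment of phase $e$, and let $\chi_e$ be $3g_e-1$ clipped to $[0,1]$. Put $z_e=\alpha_e+\chi_e(\alpha'_e-\alpha_e)$ and
$$F=-z\prod_e\frac{z-z_e}{z-\alpha_e},\tag{1}$$
where common factors are cancelled before evaluating at the pointer. The arcs have total length less than 8, so
$$|F+z|\le|z|\big(e^{8/(|z|-1)}-1\big)<17\qquad\text{whenever }|z|\ge50.\tag{2}$$

A segment makes a *request* if it is visible and its arc is within $2d$ of $z$. The initial segment also makes a request whenever $|z|\le2d$. The request asks for the symbols of the segment, its predecessor and its successor, where these exist, each in its own register.

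Requests never conflict. If $|z|\le2d$, only the initial segment makes one. Otherwise, any two requesting segments are visible and their arcs share a vertex $\omega^i$. Both segments contain the string displayed by registers $i,\dots,i+k-5$. By admissibility, they contain the same occurrence of it. All the cells they request lie within two cells of that occurrence. These are at most $k$ consecutive cells, so they belong to distinct registers.

The *command* at a joint action gives every agent a vector, as follows.

- Each register writes its requested symbol, or the symbol $0$ if it has no request.
- The first pointer dial is pushed up if $F$ is finite and $\operatorname{Re}F>0$, and down otherwise. The second does the same with $\operatorname{Im}F$.
- Unused agents receive $\frac12\mathbf1$.

Define $r^j(\cdot,\boldsymbol a^{-j})$ to be the vector given to $j$ by the command at $(0,\boldsymbol a^{-j})$. This defines a one-state game $\Gamma_\rho$ satisfying $\mathbf U$. A command can be computed with one probe per phase in $\mathbb Z_k$, so a sample can be simulated with $nk$ probes.

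**Step 4: Every approximate equilibrium displays the final segment.** Let $\pi$ be an $(\epsilon+1/n)$-equilibrium of $\Gamma_\rho$. There are exponentially many symbols, but their strengths concentrate simultaneously.

**Lemma 6.** *For every product distribution, there is a set $\mathcal T$ of joint actions, of probability $1-o(1)$, with the following property. On the set $\mathcal T^+$ of joint actions within Hamming distance one of $\mathcal T$, the pointer and all strengths vary by $O(n^{-1/4})$.*

If an agent is given the same vector throughout $\mathcal T^+$, then its expected reward vector is within $o(1)$ of that vector. Its loss against that vector is therefore at most $\epsilon+o(1)$. We deduce that writing succeeds.

> (W) If a register writes $c$ throughout $\mathcal T^+$, then $x_c=1-o(1)$ throughout $\mathcal T^+$.

Indeed, by Lemma 5, with probability $1-o(1)$ we have $w_c=1$, and hence $\bar w_c\le L-1$. The function $f=y-\bar w_c-\frac12$ is stable. By McDiarmid's inequality, it is within $n^{-1/4}$ of its mean with probability $1-o(1)$.

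If $\mathbb Ef<-2n^{-1/4}$, each agent of the dial receives $u^+$ with probability $1-o(1)$. Then (P) gives $y=L$ and $f\ge\frac12$ with probability $1-o(1)$, a contradiction. If $\mathbb Ef>2n^{-1/4}$, we get $y=0$ and $f\le-\frac12$ in the same way. So $f=o(1)$ and $x_c=1-o(1)$ with probability $1-o(1)$. Lemma 6 extends this to all of $\mathcal T^+$, which proves (W).

Fix $\boldsymbol a_0\in\mathcal T$, and let $\mathbb D$ be the closed disc of radius $d$ around its pointer. Call a segment *active* if its arc meets $\mathbb D$ and its height at $\boldsymbol a_0$ is at least $1/4$. If $0\in\mathbb D$, call the initial segment active as well.

An active segment makes its request throughout $\mathcal T^+$. By (W), it and its neighbours have height $1-o(1)$ there. This has two consequences.

(a) If the arc of phase $e$ meets $\mathbb D$, then $z_e$ is constant on $\mathcal T^+$. It equals $\alpha'_e$ if a segment of phase $e$ is active. Otherwise $g_e<1/3$, and it equals $\alpha_e$.

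(b) A neighbour of an active segment is active whenever its own arc meets $\mathbb D$.

Suppose that the final segment is not active. We show that all zeros and poles of (1) in $\mathbb D$ cancel. By (a), they can lie only at the origin or at a vertex $\omega^i$.

If $0\in\mathbb D$, then $z_*=1$, and the leading factor $z$ cancels the pole at $\alpha_*=0$. If $\omega^i\in\mathbb D$, then (a) shows that the order of (1) at $\omega^i$ is
$$\#\{\text{active segments whose arc ends at }\omega^i\}-\#\{\text{active segments whose arc starts at }\omega^i\}.$$
Every segment in the first set has a successor, since it is not final. Every segment in the second set has a predecessor, since its phase is not $*$. By (b), taking successors is a bijection between the two sets, so the order is zero.

Throughout $\mathcal T^+$, therefore, $-F$ is a product of a fixed list of at most $2k+3$ factors $(z-\xi)^{\pm1}$, with every $\xi$ outside $\mathbb D$. The pointer and each $\xi$ vary by $o(1)$. Hence $|F|$ is bounded below by a positive constant, and $F$ varies by $o(1)$.

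It follows that $\operatorname{Re}F$ or $\operatorname{Im}F$ has a constant nonzero sign on $\mathcal T^+$. If $\operatorname{Re}F>0$, then (P) gives $\operatorname{Re}z=50$ somewhere in $\mathcal T$, where (2) gives $\operatorname{Re}F<0$. The other three cases give the same contradiction.

So the final segment is active, and one joint action drawn from $\pi$ reveals $\mathsf t$ with probability $1-o(1)$. The learner in the Claim thus finds $\mathsf t$ with probability $0.6-o(1)$ using $nkN$ probes. Lemma 4 gives $N\ge M^{k-5}/(25nk)$ for large $n$, so
$$\log N\ge\frac{k-5}{k+1}\,C(\mathbf U)-\frac{3n}{k}-O(\log n).$$
Since $C(\mathbf U)\le n\log m$, this proves the Claim.

**Step 5: Adding the proximity guarantee.** Let $K=K(\mathcal P)$ be attained at state $s$. Make every state absorbing, and give reward $\frac12$ at all other states. This reduces the problem to the single state $s$.

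**Lemma 7.** *Let $\mathcal P$ be a proximity guarantee for one-state games, with capacity $K$. Suppose that every $U^j$ contains a fixed neighbourhood of $\frac12\mathbf1$. For large $n$, every one-state game $\Gamma$ satisfying $\mathbf U$ has a random modification $\Gamma'$ such that:*

1. *With probability $1-o(1)$, $\Gamma'$ satisfies both $\mathbf U$ and $\mathcal P$.*
2. *Each fixed reward vector $r^j(\cdot,\boldsymbol a^{-j})$ is changed with probability at most $4me^{-K+n^{2/3}}$.*

Consider a learner with budget $N=N(\mathbf U,\mathcal P)$. We may assume that $K\ge2n^{2/3}$ and $N\le e^{K-2n^{2/3}}$, since otherwise the lower bound already holds.

Run the learner with the same random choices on an arbitrary $\Gamma$ satisfying $\mathbf U$ and on its modification $\Gamma'$. The run on $\Gamma$ is independent of the modification. It meets a changed reward vector with probability at most $4mnNe^{-K+n^{2/3}}=o(1)$, and otherwise the two runs agree.

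Let $\pi$ be the output on $\Gamma$. Sum over $j$ the probability under $\pi^{-j}$ that agent $j$'s reward vector was changed. This sum has expectation at most $4mne^{-n^{2/3}}$, so it is below $1/(2n)$ with probability $1-o(1)$. In that case the regrets of $\pi$ in the two games differ by at most $1/n$.

The learner therefore outputs an $(\epsilon+1/n)$-equilibrium of $\Gamma$ with probability at least $2/3-o(1)$. The Claim gives $\log(1+N)\ge C(\mathbf U)-o(n)$. ∎

Finally, we consider evaluation before learning. Part 1 concerns the values obtained when everyone follows the advisor, which are the values that ADMIRAL-AE learns. If they are all at least $1-\epsilon$, the advice is already an $\epsilon$-equilibrium. Any fixed weaker bound is worth nothing.

**Theorem 3.** *Consider one-state games and success probability $2/3$.*

1. *Let $\epsilon<1/2$ and fix $\delta\in(\epsilon,1]$. Suppose it is known that following a deterministic advisor gives every agent value at least $1-\delta$, and gives all but $\lceil\sqrt n\rceil$ agents value $1$. Learning an $\epsilon$-equilibrium still takes $\exp(nC([0,1]^A)+o(n))$ samples, as it does without advice.*
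2. *Suppose that some game has no $\epsilon$-equilibrium in $\mathcal P$. Distinguishing games that satisfy $\mathcal P$ from games with no $\epsilon$-equilibrium in $\mathcal P$ takes $\exp(K(\mathcal P)+o(n))$ samples.*

*Proof.* In part 1, the upper bound is Theorem 1. For the lower bound, put $g=\lceil\sqrt n\rceil$ and add $g$ *guards* to an arbitrary game with $n-g$ agents. A guard receives $1-\delta$ for action $0$ and $1$ for any other action. If all guards play $0$, every original agent receives $1$. Otherwise the original rewards apply. The advisor that always recommends $0$ has the stated values.

In an $\epsilon$-equilibrium, all guards play $0$ with probability at most $(\epsilon/\delta)^g$. For large $n$, the original agents therefore play an $(\epsilon+1/n)$-equilibrium of the original game, and the Claim applies.

In part 2, the upper bound follows from Lemma 1, with $q$ a minimizer in Definition 4. For the lower bound, apply Lemma 7 with $U^j=[0,1]^A$ to a game $\Gamma$ with no $\epsilon$-equilibrium in $\mathcal P$. A test with at most $e^{K(\mathcal P)-2n^{2/3}}$ samples gives the same answer on $\Gamma$ and $\Gamma'$ with probability $1-o(1)$. It cannot be correct on both with probability $2/3$. ∎

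## 5. Conclusion

We have determined the sample exponent of equilibrium learning with an advisor. A loss guarantee makes a game easier, but a learner obtains that saving without the advisor. A proximity guarantee lowers the exponent by a further $\max\{0,C-K\}$. In the exponent, testing that guarantee is never cheaper than learning with it, and Algorithm 1 needs no such test.

Our results assume a simulator and a fixed number of states, and they count samples rather than computation. They do not exclude subexponential savings from advice, which may matter in practice. Theorem 1 holds for every game and every $\epsilon$, but we have not proved a matching lower bound when Assumption 1 fails. For deterministic advisors, this leaves the case $m\ge3$ with $\epsilon\ge1/2$.

## Appendix A. Proofs of the Lemmas

Lemmas 1 and 7 use the same smoothing. For $q\in\Delta(A^n)$ and $n\ge2$, let $\tilde q$ be the law obtained by drawing from $q$ and then resampling each coordinate uniformly with probability $1/n$, independently. Then $\tilde q\ge(1-1/n)^nq\ge q/4$. Also, changing one coordinate changes $\log\tilde q$ by at most $\log(nm)$.

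Let $p$ be a product distribution. The Efron–Stein inequality gives $\operatorname{Var}_p(\log\tilde q)\le n\log^2(nm)$. Independence and the bound $x\log^2x\le1$ on $[0,1]$ give $\operatorname{Var}_p(\log p)\le nm$. By Chebyshev's inequality,
$$\Pr_{\boldsymbol a\sim p}\left[\ \left|\log\frac{p(\boldsymbol a)}{\tilde q(\boldsymbol a)}-D(p\|\tilde q)\right|>\tfrac12n^{2/3}\right]=O(n^{-1/3}\log^2n).\tag{3}$$

**Proof of Lemma 1.** Let $\Lambda=e^{K+n^{2/3}}$. At each state $s$, sample $\lceil n^2\Lambda\rceil$ independent joint actions from $\tilde q=\widetilde{q(s)}$.

Take $\pi\in X(q,K)$, and let $p$ be $\pi(s)$ with agent $j$'s action fixed to $b$. Fixing this action lowers the entropy by at most $\log m$, and changes the mean of $\log\tilde q$ by at most $\log(nm)$. So $D(p\|\tilde q)\le K+O(\log n)$. By (3), the event $p/\tilde q>\Lambda$ has probability $o(1)$ under $p$.

Let $Y$ be agent $j$'s observed reward, or the indicator of a given next state. Average the quantity
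$$Y\cdot\frac{p(\boldsymbol a)}{\tilde q(\boldsymbol a)}\cdot\mathbf 1\{p(\boldsymbol a)\le\Lambda\tilde q(\boldsymbol a)\}$$
over the samples. Its mean is within $o(1)$ of $r^j(s,b,\pi^{-j})$ or $P(s'\mid s,b,\pi^{-j})$, respectively. The terms lie in $[0,\Lambda]$ and have variance at most $\Lambda$. By Bernstein's inequality, the average deviates from its mean by more than $n^{-1/4}$ with probability at most $2e^{-n^{3/2}/3}$.

The set $X(q,K)$ has a subset of size $e^{O(n\log n)}$ that approximates every member to within $n^{-2}$ in each action probability. Such an approximation changes the target quantities by $O(1/n)$. Take a union bound over this subset, and give each profile the estimates of a nearby member.

For each $\pi$ and $j$, we have now estimated the Markov decision process that $j$ faces. Replace the estimates by the nearest valid rewards and transition probabilities. For fixed $\beta<1$, policy values and optimal values are Lipschitz in these entries. So the regret is also estimated to within $o(1)$. ∎

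**Proof of Lemma 2.** Let $q_0$ attain $C(U)$, let $\nu$ be uniform on $A$, and put $q=(1-\tau)q_0+\tau\nu$. Given a point of $W$, choose $u\in U$ within $\zeta$ of it. Choose $p_0\in B(u)$ with $D(p_0\|q_0)\le C(U)$.

Let $p_1$ play a best action for $u$ with probability $1-\epsilon/2$ and play $\nu$ otherwise. Put $p=(1-\tau)p_0+\tau p_1$. Then $p,q\in\Delta_0$, and
$$\ell(u,p)\le\epsilon-\tau\epsilon/2=\epsilon-16\zeta.$$
The loss against the given point of $W$ is thus at most $\epsilon-14\zeta$. Joint convexity of $D$ gives $D(p\|q)\le C(U)+\tau\log m$. ∎

**Proof of Lemma 3.** Put $\kappa=\zeta(1-\beta)/|\mathcal S|$ and $K_0=|\mathcal S|\log(1/\tau_0)/(\tau_0\kappa^2)$. Let $X_0$ consist of the profiles in $X$ whose strategies all lie in $\Delta_0$. It contains the profile given by the $q^j$. It is compact and convex, because divergence is additive over agents.

For $\pi\in X_0$, let $Q^j_s\in[0,1/(1-\beta)]^A$ be agent $j$'s optimal unnormalized action values at $s$ against $\pi^{-j}$. They are continuous in $\pi$. Define
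$$\Phi^j_s(\pi)=\arg\min\big\{D(p\|q^j):p\in\Delta_0,\ \ell(Q^j_s,p)\le\epsilon-8\zeta\big\}.$$
The strategy that gives probability $\tau_0$ to every action except one best action has loss at most $\tau\epsilon/2<\epsilon-8\zeta$. The constraint is therefore strictly feasible, and the objective is strictly convex. By Berge's maximum theorem, $\Phi$ is continuous.

We show that $\Phi$ maps $X_0$ into itself. Fix $s$. For each $s'$, the centred conditional expectations of $P(s'\mid s,\boldsymbol a)$ given single actions are orthogonal, so
$$\sum_j\operatorname{Var}_{b\sim\pi^j(s)}P(s'\mid s,b,\pi^{-j})\le1.$$
Call $j$ *pivotal* if, for some $b$ and $s'$, the quantity $P(s'\mid s,b,\pi^{-j})$ differs from its mean by more than $\kappa$. Every action has probability at least $\tau_0$, so at most $|\mathcal S|/(\tau_0\kappa^2)$ agents are pivotal. Each contributes at most $\log(1/\tau_0)$ to the divergence of $\Phi(\pi)$ at $s$, for a total of at most $K_0$.

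For any other agent, $Q^j_s$ is within $\zeta$ of $r^j(s,\cdot,\pi^{-j})$ plus a constant. It is thus within $3\zeta$ of some $u\in W^j$ plus a constant. The strategy that the cover provides for $u$ is feasible in the definition of $\Phi^j_s$, so this agent contributes at most $c^j$. Hence $\Phi(\pi)\in X_0$.

By Brouwer's theorem, $\Phi$ has a fixed point. There, every agent loses at most $\epsilon-8\zeta$ against its optimal action values at every state. Summing the discounted losses and multiplying by $1-\beta$ bounds the regret by $\epsilon-8\zeta$. ∎

**Proof of Lemma 4.** The identity permutation is admissible, since $k-4$ cyclically consecutive coordinates determine a word. Draw $\rho$ uniformly from the admissible permutations, and independently draw $\mathsf w$ uniformly from $V$. By averaging, it suffices to bound the success probability of a deterministic algorithm.

Let $\rho'$ be obtained by exchanging the images of $\mathsf t$ and $\mathsf w$. If $\mathsf w\ne\mathsf t$, this replaces the join from $\mathsf w$ to $\rho(\mathsf w)$ by a join from $\mathsf t$ to $\rho(\mathsf w)$. The finite tape then ends at $\mathsf w$.

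We first bound the probability that $\rho'$ is not admissible. A string of length $k-4$ and phase $i\le4$ lies inside one word and determines it, so it cannot repeat. For $i\ge5$, a new repetition requires a word $\mathsf v\ne\mathsf t,\mathsf w$ such that:

- $\mathsf v$ agrees with $\mathsf t$ in the last $k-i$ coordinates, and
- $\rho(\mathsf v)$ agrees with $\rho(\mathsf w)$ in the first $i-4$ coordinates.

At most $M^{i-5}$ words satisfy the first condition. For each, the second holds with probability $M^{-(i-4)}$. Summing over $i$ gives at most $k/M$.

Let $\Omega$ be the set of pairs $(\rho,\mathsf w)$ with $\mathsf w\ne\mathsf t$ and $\rho'$ admissible. It has probability at least $1-k/M-1/|V|$. The map $(\rho,\mathsf w)\mapsto(\rho',\mathsf t)$ is an involution of $\Omega$.

Say that a probe *touches* a non-terminal word $\mathsf v$ under $\rho$ if its string occurs, with its phase, inside the concatenation $\mathsf v\,\rho(\mathsf v)$. By admissibility, a probe touches at most two words. So the run on $\rho$ touches $\mathsf w$ with probability at most $2T/|V|$.

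An answer describes at most $k$ consecutive cells. For a pair in $\Omega$, the answer can differ between $\rho$ and $\rho'$ only if these cells cross one of the two exchanged joins or run past the end of the finite tape. In each case, the probe touches $\mathsf w$ under $\rho$ or touches $\mathsf t$ under $\rho'$.

Call a pair in $\Omega$ *good* if the run on $\rho$ is correct and never touches $\mathsf w$. If a pair and its image were both good, the two runs would agree probe by probe. They would then output both $\mathsf t$ and $\mathsf w$, which is impossible. So at most half the pairs in $\Omega$ are good. Adding the probabilities of leaving $\Omega$ and of touching $\mathsf w$ gives the bound. ∎

**Proof of Lemma 5.** Lagrange duality and the Gibbs variational formula give
$$\min_{p\in B(u)}D(p\|q)=\sup_{\theta\ge0}\Big(-\log\sum_bq(b)e^{\theta(\epsilon-\ell(u,b))}\Big).$$
Fix a type $U$. For every $q$, some pair $(u,\theta)\in U\times[0,\infty)$ makes the sum less than $e^{-C(U)+\gamma}$. Since $\Delta(A)$ is compact, finitely many pairs suffice for all $q$. The minimax theorem then gives a distribution $\mu_U$ on these pairs such that
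$$\mathbb E_{(u,\theta)\sim\mu_U}\,e^{\theta(\epsilon-\ell(u,b))}\le e^{-C(U)+\gamma}\qquad\text{for every }b\in A.$$

Draw $(u_c^j,\theta_c^j)\sim\mu_{U^j}$ independently for all $c$ and all $j\in J$. Put
$$Z_c(\boldsymbol a)=\sum_{j\in J}\theta_c^j\big(\epsilon-\ell(u_c^j,a^j)\big),$$
and let $w_c$ be $2+2Z_c/(\gamma n)$ clipped to $[0,1]$. The $\theta_c^j$ take finitely many values, independent of $n$, so the weights are stable.

For fixed $\boldsymbol a$, Markov's inequality gives
$$\Pr[w_c(\boldsymbol a)>0]=\Pr[Z_c(\boldsymbol a)>-\gamma n]\le e^{-C_J+2\gamma n}.$$
The probability that some $\boldsymbol a$ has more than $L$ positive weights is therefore at most $m^ne^{-\gamma n(L+1)}<1$. Fix an outcome in which no $\boldsymbol a$ does. This proves part 1.

In part 2, $Z_c$ is a sum of independent bounded terms with total mean at least $-o(n)$. By Hoeffding's inequality, $Z_c\ge-\gamma n/2$ with probability $1-o(1)$, and then $w_c=1$. ∎

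**Proof of Lemma 6.** Put $\xi=n^{-1/4}$. By McDiarmid's inequality, a stable function is within $\xi$ of its mean with probability $1-e^{-\Omega(\sqrt n)}$. This deals with the two coordinates of the pointer.

For one register, the functions $f_c=\max_{c'\le c}x_{c'}$ are stable. Set $f_{-1}=0$. If $\mathbb Ef_{M-1}\le\xi$, then all strengths are at most $2\xi$ with probability $1-o(1)$.

Otherwise, let $c$ be the least symbol with $\mathbb Ef_c>\xi$. With probability $1-o(1)$,
$$f_{c-1}\le2\xi,\qquad f_c>0,\qquad|x_c-\mathbb Ex_c|\le\xi.$$
The first inequality controls all smaller symbols. The second forces all larger symbols to have strength zero, since at most one strength is positive. The third controls $c$.

Let $\mathcal T$ be the intersection of these events over the pointer and the $k$ registers. Stability extends the bounds to $\mathcal T^+$. ∎

**Proof of Lemma 7.** We use the redundancy–capacity theorem (Kemperman, 1974) in the following form. Let $\mathcal P$ be a compact set of distributions on a finite set, and let $K=\min_q\sup_{p\in\mathcal P}D(p\|q)$. Then there is a finitely supported prior $\mu$ on $\mathcal P$ whose mixture $q=\mathbb E_\mu p$ satisfies $D(p\|q)=K$ for every $p$ in the support of $\mu$.

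Draw $p\sim\mu$. We always have $D(p\|\tilde q)\le K+\log4$, while
$$\mathbb E_\mu D(p\|\tilde q)=K+D(q\|\tilde q)\ge K.$$
By Markov's inequality, $D(p\|\tilde q)\ge K-\sqrt n$ with probability $1-o(1)$. If this fails, leave $\Gamma$ unchanged. Otherwise, consider the sets
$$E=\{\boldsymbol a:p(\boldsymbol a)\ge e^{K-n^{2/3}}\tilde q(\boldsymbol a)\},\qquad E^j=\{\boldsymbol a^{-j}:(b,\boldsymbol a^{-j})\in E\text{ for some }b\}.$$
By (3), $p^{-j}(E^j)\ge p(E)=1-o(1)$. For every $\boldsymbol a^{-j}\in E^j$, replace agent $j$'s reward vector by
$$\tfrac12\mathbf1+\frac1{p^{-j}(E^j)}\sum_{\boldsymbol b^{-j}\notin E^j}p^{-j}(\boldsymbol b^{-j})\Big(\tfrac12\mathbf1-r^j(\cdot,\boldsymbol b^{-j})\Big).$$
This vector is within $o(1)$ of $\frac12\mathbf1$, so it lies in $U^j$. Every agent's expected reward vector against $p$ is now exactly $\frac12\mathbf1$. Thus $p$ is a Nash equilibrium of $\Gamma'$, which proves part 1.

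For fixed $\boldsymbol a$, we have $\mathbb E_\mu p(\boldsymbol a)=q(\boldsymbol a)\le4\tilde q(\boldsymbol a)$. Markov's inequality gives $\Pr[\boldsymbol a\in E]\le4e^{-K+n^{2/3}}$. A union bound over $b$ proves part 2. ∎
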